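# Exact Penalty without Spurious Local Minima for Continuous Piecewise Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The $l_1$ penalty function of a continuous piecewise linear program can have infeasible and nonglobal local minima, however large the penalty parameter is. For programs in $n$ bounded variables, we construct two coercive piecewise linear penalty functions whose size is linear in that of the program. Neither a constraint qualification nor a known feasible point is needed. If the program is feasible and the parameters are suitably chosen, the local minima of the first function, which has $n+1$ variables, are exactly the local solutions. The local minima of the second, which has $2n+1$ variables, are exactly the global solutions. For integer data the parameters are explicit and have polynomial bit length. Both numbers of variables are the smallest possible among penalty schemes that evaluate the data at finitely many points, given by fixed semialgebraic maps of the argument. As a consequence, the known local optimality condition for hinging hyperplanes yields a global optimality condition for constrained problems. Finding a local minimum of either function remains NP-hard.

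**Keywords** Piecewise linear · Exact penalty · Spurious local minima · Homogenization · Global optimality condition

## 1 Introduction

A continuous piecewise linear (CPWL) program minimizes a CPWL function under CPWL constraints. Huang, Xu and Wang [1] studied such programs in compact representations [2, 3] through the $l_1$ penalty function $F_\lambda$. They proved that the set of local minima of $F_\lambda$ is the same for all large $\lambda$. They also proved that, once bounds on the variables are added, every global solution of the program minimizes $F_\lambda$ for large $\lambda$. They then characterized the local minima of unconstrained CPWL functions and derived a descent algorithm.

These results do not ensure that a local minimum of $F_\lambda$ is of any use for the program. It may be infeasible for every large $\lambda$, as Example 5.1 shows. The general theory of exact penalties excludes such points by assumption. Di Pillo and Grippo [4] impose an extended Mangasarian–Fromovitz condition at infeasible points, and later treatments [5, 6] require that the constraint violation can be decreased at a definite rate. CPWL constraints need not satisfy either assumption. Penalties built from the distance to the feasible set, or from a projection onto it [7, 8], avoid such assumptions, but these quantities are NP-hard to compute for CPWL constraints. The penalty of Huyer and Neumaier [9] uses one additional variable, and its exactness again rests on a constraint qualification.

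We remove these assumptions for all CPWL programs with bounded variables. Let $\tilde F_\lambda(x,t)$ be obtained from $F_\lambda$ by multiplying every constant term by a new variable $t$, and define

$$E(x,t)=\tilde F_\lambda(x,t)+\mu|t-1|,\qquad G(x,y,t)=\tilde F_\lambda(x,1-t)+\tilde F_\lambda(y,t)+\varepsilon t .$$

Both functions extend $F_\lambda$, since $E(x,1)=G(x,0,0)=F_\lambda(x)$. For a feasible program and suitable parameters, we prove the following.

- The local minima of $E$ are exactly the local solutions, and the origin is the only possible infeasible stationary point (Theorem 3.1).
- The local minima of $G$ are exactly the global solutions (Theorem 3.2).

Both functions also detect infeasibility. Theorem 3.3 shows that their numbers of variables, $n+1$ and $2n+1$, cannot be lowered by any scheme that evaluates the data at finitely many points given by fixed semialgebraic maps.

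Several ingredients have a history. Homogenization is used to detect infeasibility in linear programming [10], and homogenized copies with weights summing to one are the basis of Balas' disjunctive formulations [11]. Penalty parameters of polynomial bit length are known for mixed-integer quadratic programs [12]. The closest idea to Theorem 3.2 is due to Haeffele and Vidal [13]. They showed, for sums of positively homogeneous subnetworks, that a local minimum with one vanishing subnetwork is global. Their result does not exclude nonglobal local minima on plateaus. In $G$ these are removed by the term $\varepsilon t$, which forces the second copy to vanish. Bad local minima of training losses can also be eliminated by adding an exponential neuron [14, 15], but minimizing sequences may then escape to infinity, whereas $E$ and $G$ are coercive. To our knowledge, Theorems 3.1–3.3 are new.

Section 2 fixes the representation and collects the properties of $F_\lambda$ that we need. Section 3 proves the three theorems. Section 4 derives a global optimality condition and discusses its cost. Section 5 gives examples, and Sect. 6 concludes.

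## 2 Continuous Piecewise Linear Functions and Representations

We consider the problem

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\quad 1\le j\le J, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge 1$, and all $f_j$ are CPWL. Its feasible set $S$ may be empty. We assume that the constraints include the bounds

$$x(i)-R\le 0,\qquad -x(i)-R\le 0,\qquad 1\le i\le n, \tag{2}$$

for some $R\ge1$. Proposition 2.1 shows how to supply them when they are absent. The constraint violation and the $l_1$ penalty function are

$$\phi(x)=\sum_{j=1}^J\max\{0,f_j(x)\},\qquad F_\lambda(x)=f_0(x)+\lambda\phi(x).$$

Let $X^*$ be the set of minimizers of $f_0$ among the minimizers of $\phi$. If (1) is feasible, $X^*$ is its set of global solutions.

We speak of *solutions* of (1) and of *minima* of penalty functions. Neither is required to be strict. A point $z$ is *stationary* for a CPWL function $f$ if $0\in\partial f(z)$, where $\partial f(z)$ is the Clarke subdifferential [7]. This is the convex hull of the gradients of $f$ on the full-dimensional linear subregions containing $z$. Every local minimum is stationary.

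### 2.1 Compact Representation and Homogenization

Each $f_j$ is given by an *expression*, built from affine functions by additions, subtractions and maxima of two terms. This covers hinging hyperplanes (HH) [2] and generalized hinging hyperplanes, and hence all CPWL functions [3]. Let $\Delta$ be the sum of the absolute values of all coefficients, constant terms included, of the affine functions occurring in $f_0,\dots,f_J$, counted with multiplicity. By (2), $\Delta\ge 2n(R+1)$.

The *homogenization* $\tilde f(y,t)$ of an expression $f$ is obtained by replacing each affine function $a^Tx+b$ with $a^Ty+bt$. It is an expression of the same size, defined on all of $\mathbb R^{n+1}$, and

$$\tilde f(sy,st)=s\tilde f(y,t)\quad(s\ge0),\qquad \tilde f(y,t)=tf(y/t)\quad(t>0). \tag{3}$$

We put $\tilde F_\lambda=\tilde f_0+\lambda\tilde\phi$. Clearly $|\tilde f_0(y,t)|\le\Delta\max\{\|y\|_\infty,|t|\}$, and (2) gives $\tilde\phi(y,t)\ge\|y\|_\infty-Rt$. Therefore, for $\lambda>\Delta$,

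$$\tilde F_\lambda(y,t)\ge(\lambda-\Delta)\|y\|_\infty-\lambda Rt-\Delta|t|\quad\text{for all }(y,t), \tag{4}$$

$$\tilde F_\lambda(y,t)\ge(\lambda-\Delta)(\|y\|_\infty+|t|)\quad\text{for }t\le0. \tag{5}$$

### 2.2 Linear Subregions

Choose one argument of every maximum in $f_0$ and $\phi$, and choose a closed orthant. The points of the orthant at which all chosen arguments attain their maxima form a polyhedron. We call the nonempty polyhedra of this kind *cells*. They are finite in number, they cover $\mathbb R^n$, and each has a vertex. Let $V$ be the set of all their vertices.

On a cell $C$, the function $f_0$ is affine with some gradient $c_C$, and $\phi(x)=a_C^Tx+b_C$. We write $w_C=(a_C,b_C)$. These two affine functions, and the inequalities coming from the maxima, are signed sums of distinct occurrences of affine functions in the expressions. Hence their coefficient vectors have $l_1$-norm at most $\Delta$.

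All our thresholds depend on a single constant $D$.

**Lemma 2.1** *There is a constant $D\ge\Delta^2$ with the following properties.*

(a) *$|f_0(v)|\le D$ for $v\in V$. Two distinct numbers in $f_0(V)$, or two distinct numbers in $\phi(V)$, differ by at least $1/D$.*

(b) *The cone of feasible directions of a cell $C$ at any of its points has finitely many generators $d$, each satisfying $a_C^Td=0$ or $|c_C^Td|\le D|a_C^Td|$.*

(c) *For any family of cells, the convex hull of the vectors $w_C$ either contains $0$ or contains only vectors of $l_1$-norm at least $1/D$.*

*If all coefficients are integers, one can take $D=\Delta^{2n}$.*

*Proof* There are finitely many vertices, cones and families, so $D$ exists. For integer data, we use Cramer's rule and bound each determinant by the product of the $l_1$-norms of its rows.

A vertex has the form $u/\delta$, where $u$ is an integer vector with $\|u\|_\infty\le\Delta^n$ and $\delta$ is an integer with $1\le\delta\le\Delta^n$. Thus $|f_0(v)|\le\Delta^{n+1}$, and $f_0(v)$ and $\phi(v)$ are fractions with denominator at most $\Delta^n$. This gives (a).

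For (b), intersect the cone with each orthant. The resulting pointed cones have integer generators $d$ with $\|d\|_\infty\le\Delta^{n-1}$. Then $|c_C^Td|\le\Delta^n$, and $a_C^Td$ is an integer.

For (c), suppose that the hull does not contain $0$. Then the system $w_C^Tu\ge1$, with $C$ ranging over the family, is solvable. It has a solution whose nonzero coordinates are determined by a nonsingular subsystem of at most $n+1$ equations with right-hand sides $1$. Expanding the numerators in Cramer's rule along the column of ones gives $\|u\|_\infty\le(n+1)\Delta^n\le\Delta^{2n}$. Every $w$ in the hull then satisfies $1\le w^Tu\le\Delta^{2n}\|w\|_1$. □

Since $D\ge\Delta^2\ge\Delta R$, we also have

$$|f_0(x)|\le D\quad\text{for }x\in S. \tag{6}$$

Parts (i) and (iii) of the next lemma are quantitative forms of known exactness results; compare [1, Sect. 3].

**Lemma 2.2** *Let $\lambda\ge3D^2$.*

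(i) *$F_\lambda\ge-D$, and the set of global minima of $F_\lambda$ is $X^*$.*

(ii) *The values of $F_\lambda$ at two local minima are equal or differ by at least $1/D$.*

(iii) *A feasible point is a local solution of (1) if and only if it is a local minimum of $F_\lambda$.*

(iv) *If $\mu\ge2D$ and $\lambda\ge5\mu D$, then every stationary point $x$ of $F_\lambda$ with $F_\lambda(x)\le\mu$ is feasible.*

*Proof* Put $\lambda_0=2D^2+1$, which is less than $3D^2$, and first let $\lambda\ge\lambda_0$. By (4), $F_\lambda$ is coercive. A local minimum minimizes $F_\lambda$ over each cell containing it, so its value belongs to $F_\lambda(V)$. Hence $F_\lambda\ge-D$. If $v,v'\in V$ and $\phi(v)>\phi(v')$, then

$$F_\lambda(v)-F_\lambda(v')\ge\lambda/D-2D\ge1/D. \tag{7}$$

If $\phi(v)=\phi(v')$, the difference equals $f_0(v)-f_0(v')$. Together with Lemma 2.1(a), this proves (ii).

The minimum of $\phi$ is also attained on $V$. By (7), some vertex minimizes both $\phi$ and $F_{\lambda_0}$ over $\mathbb R^n$. For $\lambda>\lambda_0$, the global minima of $F_\lambda=F_{\lambda_0}+(\lambda-\lambda_0)\phi$ are therefore the common minimizers of $F_{\lambda_0}$ and $\phi$. On the set of minimizers of $\phi$, the functions $F_{\lambda_0}$ and $f_0$ differ by a constant. This proves (i).

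In (iii), sufficiency is clear because $F_\lambda=f_0$ on $S$. Conversely, let $x$ be a local solution, let $C$ be a cell containing $x$, and let $d$ be a generator from Lemma 2.1(b). Since $\phi\ge0=\phi(x)$, we have $a_C^Td\ge0$. If $a_C^Td=0$, then $x+sd$ is feasible for small $s>0$, so $c_C^Td\ge0$. Otherwise, $(c_C+\lambda a_C)^Td\ge(\lambda-D)a_C^Td\ge0$. Thus $x$ minimizes $F_\lambda$ over every cell containing it, and these cells cover a neighborhood of $x$.

For (iv), part (i) applied to $\lambda/2$ gives $\mu\ge F_\lambda(x)\ge-D+(\lambda/2)\phi(x)$. Hence $\phi(x)\le3\mu/\lambda\le1$, and so $\|x\|_\infty\le R+1\le\Delta$. By stationarity, there are convex weights $\theta_C$ on the cells containing $x$ such that $\sum\theta_C(c_C+\lambda a_C)=0$. Put $(a,b)=\sum\theta_Cw_C$. Then $\|a\|_1\le\Delta/\lambda$ and $a^Tx+b=\phi(x)$, so that

$$\|(a,b)\|_1\le\frac{\Delta+\Delta^2+3\mu}{\lambda}\le\frac{4\mu}{\lambda}<\frac1D .$$

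By Lemma 2.1(c), some convex combination of the vectors $w_C$ with $x\in C$ is zero. Each of these vectors has inner product $\phi(x)$ with $(x,1)$. Therefore $\phi(x)=0$. □

**Proposition 2.1** *Suppose that (1) is given without the bounds (2) and that $f_0$ is bounded below on $S$. Let $R\ge1$ be at least $\|v\|_\infty$ for all $v\in V$; for integer data, $R=\max\{1,\Delta\}^n$ suffices. Then adding (2) preserves feasibility and the optimal value. The local (global) solutions of the new problem are the local (global) solutions of the old one that satisfy (2).*

*Proof* Each nonempty set $S\cap C$ is a face of the cell $C$. On it, $f_0$ attains its minimum at a vertex, and this vertex satisfies (2). This proves the claims about feasibility, the optimal value and global solutions.

A local solution $x$ of the new problem minimizes $f_0$ over the part of $S\cap C$ satisfying (2), for every cell $C$ containing $x$. It therefore minimizes $f_0$ over $S\cap C$, and is a local solution of the old problem. The converse is immediate. The value of $R$ for integer data comes from the vertex bound in the proof of Lemma 2.1. □

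## 3 Exact Penalty

### 3.1 Local Solutions

Consider the CPWL function

$$E(y,t)=\tilde F_\lambda(y,t)+\mu|t-1|,\qquad(y,t)\in\mathbb R^{n+1}. \tag{8}$$

The weight $\mu$ will be larger than the objective value at every feasible point, but smaller than the value of $F_\lambda$ at every infeasible stationary point. An infeasible local minimum of $F_\lambda$ can then be improved by shrinking it toward the origin.

**Theorem 3.1** *Let (1) include the bounds (2), and let $\mu\ge2D$ and $\lambda\ge5\mu D$. Then $E$ is coercive, and every stationary point of $E$ other than the origin has the form $(x,1)$ with $x\in S$. Moreover:*

(i) *If (1) is feasible, the local (global) minima of $E$ are exactly the points $(x,1)$ for which $x$ is a local (global) solution of (1).*

(ii) *If (1) is infeasible, the origin is the only local minimum of $E$.*

*Proof* For $t\le0$, (5) gives $E\ge\mu|t-1|$. For $t>0$, (3) and Lemma 2.2(i) give $E\ge-Dt+\mu|t-1|$. Hence $t$ is bounded on each sublevel set of $E$, and so is $y$, by (4). Thus $E$ is coercive.

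Let $(y,t)$ be stationary. By the sum rule for Clarke subdifferentials, there is a number $\sigma\in[-1,1]$ such that

$$(0,\mu\sigma)\in\partial\tilde F_\lambda(y,t),\qquad\sigma=1\ \text{ if }t<1,\qquad\sigma=-1\ \text{ if }t>1 .$$

All affine pieces of $\tilde F_\lambda$ are linear. Therefore every element of $\partial\tilde F_\lambda(y,t)$ has inner product $\tilde F_\lambda(y,t)$ with $(y,t)$, and

$$\tilde F_\lambda(y,t)=\mu\sigma t. \tag{9}$$

If $t\le0$, the right-hand side is nonpositive, and (5) forces $(y,t)=0$.

Let $t>0$ and $x=y/t$. The pieces of $\tilde F_\lambda$ around $(y,t)$ are the homogenizations of the pieces of $F_\lambda$ around $x$. Hence the first $n$ components of $(0,\mu\sigma)$ belong to $\partial F_\lambda(x)$, that is, $x$ is stationary for $F_\lambda$. By (9), $F_\lambda(x)=\mu\sigma\le\mu$, so $x$ is feasible by Lemma 2.2(iv). Now (6) gives $|\mu\sigma|\le D<\mu$. Thus $|\sigma|<1$, which implies $t=1$.

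If (1) is infeasible, the origin is the only possible stationary point. Since a coercive function has a minimum, (ii) follows.

Suppose that (1) is feasible. For $x\in S$ and $0<t\le1$,

$$E(tx,t)=\mu+t(f_0(x)-\mu)<\mu=E(0,0).$$

So the origin is not a local minimum. Every local minimum is therefore a point $(x,1)$ with $x\in S$. Since $E(\cdot,1)=f_0$ on $S$, the point $x$ is a local solution.

Conversely, a local solution $x$ is a local minimum of $F_\lambda$ by Lemma 2.2(iii). For $(y,t)$ near $(x,1)$, we obtain from (6)

$$E(y,t)=tF_\lambda(y/t)+\mu|t-1|\ge tf_0(x)+\mu|t-1|\ge f_0(x)=E(x,1).$$

Finally, the global minima of $E$ are its local minima of least value, and the global solutions of (1) are its local solutions of least value. This proves (i). □

### 3.2 Global Solutions

To remove the nonglobal local solutions as well, we use two homogenized copies of $F_\lambda$:

$$G(x,y,t)=\tilde F_\lambda(x,1-t)+\tilde F_\lambda(y,t)+\varepsilon t,\qquad(x,y,t)\in\mathbb R^{2n+1}. \tag{10}$$

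By (3), for all $p,q\in\mathbb R^n$ and $0\le t\le1$,

$$G\big((1-t)p,\,tq,\,t\big)=(1-t)F_\lambda(p)+t\big(F_\lambda(q)+\varepsilon\big). \tag{11}$$

When $t=0$, the second copy vanishes, and every point $q$ can be reached from it by an arbitrarily short step. The term $\varepsilon t$ ensures that this happens at every local minimum.

**Theorem 3.2** *Let (1) include the bounds (2), and let $\lambda\ge3D^2$ and $0<\varepsilon<1/D$. Then $G$ is coercive, all its local minima are global, and they are exactly the points $(x,0,0)$ with $x\in X^*$. In particular, if (1) is feasible, the local minima of $G$ are exactly the points $(x,0,0)$ for which $x$ is a global solution of (1).*

*Proof* Write $F=F_\lambda$ and $\kappa=\lambda-\Delta-D-1>0$. We divide the points $z=(x,y,t)$ into five cases.

*Case 1: $t\le0$ and $(y,t)\ne0$.* Put $p=x/(1-t)$ and $z(s)=((1-st)p,\,sy,\,st)$ for $0\le s\le1$, so that $z(1)=z$. By (3),

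$$G(z(s))=F(p)+s\big[\tilde F(y,t)+|t|(F(p)-\varepsilon)\big].$$

By (5) and $F\ge-D$, the bracket is at least $\kappa(\|y\|_\infty+|t|)>0$. Decreasing $s$ decreases $G$, so $z$ is not a local minimum.

*Case 2: $r=1-t\le0$ and $(x,r)\ne0$.* Put $q=y/t$ and $z(s)=(sx,\,(1-sr)q,\,1-sr)$ for $0\le s\le1$. Again $z(1)=z$, and

$$G(z(s))=F(q)+\varepsilon+s\big[\tilde F(x,r)+|r|(F(q)+\varepsilon)\big].$$

The bracket is at least $\kappa(\|x\|_\infty+|r|)>0$, so $z$ is not a local minimum.

*Case 3: $0<t<1$.* With $p=x/(1-t)$ and $q=y/t$, the triple $(p,q,t)$ is a system of local coordinates. Suppose that $z$ is a local minimum. By (11), both $p$ and $q$ are local minima of $F$, and the derivative in $t$ vanishes. Hence $F(p)-F(q)=\varepsilon$, which contradicts Lemma 2.2(ii).

*Case 4: $t=1$ and $x=0$.* By (11), $G((1-s)y,\,sy,\,s)=F(y)+\varepsilon s$ for $0\le s\le1$. The value $s=1$ gives $z$, so $z$ is not a local minimum.

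*Case 5: $t=0$ and $y=0$.* Suppose that $z$ is a local minimum. Since $G(\cdot,0,0)=F$, the point $x$ is a local minimum of $F$. Let $q$ be a global minimum of $F$. By (11),

$$G((1-s)x,\,sq,\,s)=F(x)+s\big(F(q)+\varepsilon-F(x)\big),\qquad 0\le s\le 1,$$

and therefore $F(x)\le F(q)+\varepsilon$. Lemma 2.2(ii) gives $F(x)=F(q)$, and Lemma 2.2(i) gives $x\in X^*$.

Thus every local minimum lies in $X^*\times\{0\}\times\{0\}$.

Cases 1 and 2 also show that $G\ge-D+\kappa\,\mathrm{dist}(t,[0,1])$ whenever $t\notin[0,1]$. So $t$ is bounded on each sublevel set, and by (4) so are $x$ and $y$. Hence $G$ is coercive and has a global minimum, which must lie in $X^*\times\{0\}\times\{0\}$. As $G$ is constant on this set, all its points are global minima. □

For integer data, Theorems 3.1 and 3.2 both hold with

$$\mu=2\Delta^{2n},\qquad\lambda=10\Delta^{4n},\qquad\varepsilon=\tfrac12\Delta^{-2n}. \tag{12}$$

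These numbers have $O(n\log\Delta)$ bits. Example 5.2 shows that this order cannot be reduced for $\lambda$.

### 3.3 The Number of Variables

Some restriction is needed for a lower bound on the number of variables, since the distance to the solution set has no spurious minima. We consider constructions that use the data only through function values.

Fix $n$ and take $R=1$. It suffices to consider problems with rational coefficients and a single constraint $f_1\le0$ besides (2). Write $f=(f_0,f_1)$.

**Definition 3.1** A *penalty scheme in $\ell$ variables* consists of a semialgebraic set $Z\subseteq\mathbb R^\ell$, semialgebraic maps $\pi_0,\dots,\pi_k:Z\to\mathbb R^n$, and arbitrary real functions $\Psi_1,\Psi_2,\dots$, none of which depends on the problem. The maps need not be continuous. The scheme assigns to a problem the functions

$$P_\nu(z)=\Psi_\nu\big(z,f(\pi_1(z)),\dots,f(\pi_k(z))\big),\qquad z\in Z .$$

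For every problem, $P_\nu$ is required to have a local minimum on $Z$ when $\nu$ is large. The scheme *finds feasible points* (*finds global solutions*) if, for every feasible problem and all sufficiently large $\nu$, the map $\pi_0$ sends each local minimum of $P_\nu$ to a feasible point (a global solution).

The index $\nu$ plays the role of the penalty parameter, and its threshold may depend on the problem. The $l_1$ penalty is a scheme with $\ell=n$, $k=1$ and $\pi_0=\pi_1=\mathrm{id}$.

We use three facts on semialgebraic dimension [16, Chap. 4]. Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. If all fibers of a semialgebraic set over a nonempty semialgebraic base have dimension $n$, then the dimension of the set is that of the base plus $n$.

**Theorem 3.3** *The least number of variables of a penalty scheme that finds feasible points is $n+1$. The least number of variables of a penalty scheme that finds global solutions is $2n+1$.*

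*Proof* We first check that these numbers are attained.

Restrict $E$ to the set consisting of the origin and the half-space $t>0$. There it equals $tF_\lambda(\pi_1)+\mu|t-1|$, where $\pi_0=\pi_1=y/t$ for $t>0$ and $\pi_0=\pi_1=0$ at the origin. The descent from the origin used in Theorem 3.1 stays in this set, so the restriction has the same local minima as $E$. Take $\mu=\nu$ and $\lambda=\nu^3$.

Restrict $G$ to the points of Cases 3–5. There it is given by (11), with $\pi_0=\pi_1=p$ and $\pi_2=q$, where a point of weight zero is set to $0$. The arguments in these three cases use only points of this set, so again the local minima are unchanged. Take $\lambda=\nu$ and $\varepsilon=1/\nu$.

Now consider any scheme in $\ell$ variables. Let $\Gamma_i$ be the graph of $\pi_i$, and for $z\in Z$ put

$$Q(z)=\{q\in\mathbb R^n:(z,q)\in\overline{\Gamma_0}\cup\dots\cup\overline{\Gamma_k}\}.$$

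Let $Z^*$ be the semialgebraic set of those $z\in Z$ for which $Q(z)$ has nonempty interior. The set $T=\bigcup_i(\overline{\Gamma_i}\setminus\Gamma_i)$ has dimension at most $\ell-1$. Its fiber over $z\in Z$ differs from $Q(z)$ by finitely many points, so the fibers over $Z^*$ have dimension $n$. Hence

$$Z^*=\emptyset\qquad\text{or}\qquad\dim Z^*\le\ell-1-n. \tag{13}$$

*Claim.* Let $z_\nu\in Z\setminus Z^*$ for all large $\nu$. Then there is a closed cube $B\subset(-1,1)^n$, with rational center and positive rational radius, that has the following property for infinitely many $\nu$: every $\pi_i$ maps some neighborhood of $z_\nu$ in $Z$ into the complement of $B$.

To prove the claim, describe the semialgebraic set $\{(z,q):z\in Z,\ q\in Q(z)\}$ by sign conditions on finitely many polynomials $h_j(z,q)$. For $z\in Z\setminus Z^*$, let $h^z$ be the product of those polynomials $h_j(z,\cdot)$ that are not identically zero, scaled to have a coefficient vector of norm one. Near a point where $h^z\ne0$, the signs of all $h_j(z,\cdot)$ are constant. Such a point cannot belong to $Q(z)$, because $Q(z)$ has no interior. Thus $h^z$ vanishes on $Q(z)$.

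The degrees of the polynomials $h^z$ are bounded, so a subsequence of $h^{z_\nu}$ converges to a nonzero polynomial $h$. Choose $B$ so that $h$ has no zero on it. Then $B\cap Q(z_\nu)=\emptyset$ for infinitely many $\nu$. If points converging to $z_\nu$ were mapped into $B$ by some $\pi_i$, their images would have a cluster point in $B\cap Q(z_\nu)$. This proves the claim.

For the indices $\nu$ given by the claim, a change of $f$ inside $B$ does not change $P_\nu$ near $z_\nu$. Also, $\pi_0(z_\nu)\notin B$. Below, $q$ and $\rho$ denote the center and the radius of $B$.

Suppose that $\ell\le n$. Then $Z^*=\emptyset$ by (13). Let $z_\nu$ be local minima of $P_\nu$ for the problem with $f_0\equiv0$ and $f_1\equiv1$, and apply the claim. Replace $f_1$ by $\min\{1,\|x-q\|_\infty/\rho\}$. This changes $f$ only inside $B$, and the new feasible set is $\{q\}$. For infinitely many $\nu$, the point $z_\nu$ is still a local minimum and $\pi_0(z_\nu)\ne q$. So the scheme does not find feasible points.

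Suppose that $\ell\le2n$ and that the scheme finds global solutions. By (13), $\pi_0(Z^*)$ has dimension less than $n$ and is therefore nowhere dense. Choose a rational point $p\in(-1,1)^n$ outside it. Let $z_\nu$ be local minima of $P_\nu$ for the problem with $f_0(x)=\|x-p\|_\infty$ and $f_1\equiv0$. For large $\nu$ we have $\pi_0(z_\nu)=p$, hence $z_\nu\notin Z^*$, and the claim applies. Replace $f_0$ by

$$\min\big\{\|x-p\|_\infty,\ (1+3/\rho)\|x-q\|_\infty-1\big\}.$$

Outside $B$, the second term is at least $\|x-q\|_\infty+2\ge\|x-p\|_\infty$, so $f$ changes only inside $B$. The new objective is $-1$ at $q$ and $0$ at $p$. Yet for infinitely many $\nu$, the point $z_\nu$ is still a local minimum with $\pi_0(z_\nu)=p$. This is a contradiction. □

## 4 Global Optimality Condition

The optimality condition and the algorithm of [1] apply to sums of maxima of affine functions, while $E$ and $G$ contain nested maxima. With the usual auxiliary variables, the nesting can be removed at linear cost, and even the HH model is enough.

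Let $N$ be the number of maxima in $f_0,\dots,f_J$, and replace the $k$th maximum by a new variable $u(k)$. Its two arguments become affine functions $\alpha_k,\alpha_k'$ of $(x,u)$, and all $f_j$ become affine. Put $g_k=u(k)-\alpha_k$, $h_k=u(k)-\alpha_k'$ and

$$r_k=g_k-\max\{0,g_k-h_k\}+2\max\{0,-g_k\}+2\max\{0,-h_k\}.$$

The first two terms sum to $\min\{g_k,h_k\}$. Hence $r_k\ge0$ for all real values of $g_k$ and $h_k$, with equality exactly when $\min\{g_k,h_k\}=0$, that is, when $u(k)=\max\{\alpha_k,\alpha_k'\}$.

The *extended problem* consists of the affine objective, the $J$ affine constraints, the constraints $r_k\le0$, and bounds of radius $\Delta R$ on all $n+N$ variables. Its feasible set is the graph over $S$ of a continuous map $x\mapsto u(x)$. So its local and global solutions correspond to those of (1).

Since $\max\{0,\tilde r_k\}=\tilde r_k$ everywhere, the function (10) for the extended problem has the HH form

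$$G(z)=a_0^Tz+b_0+\sum_{m=1}^M\beta_m\max\{0,a_m^Tz+b_m\},\qquad\beta_m=\pm1, \tag{14}$$

with $2(n+N)+1$ variables and $M=2(J+2n+5N)$ hinges.

**Theorem 4.1** *Let (1) include the bounds (2), and let $\lambda$ and $\varepsilon$ satisfy the conditions of Theorem 3.2 for the extended problem. For $\hat x\in S$, put $\hat z=((\hat x,u(\hat x)),0,0)$ and*

$$\mathcal A=\{m\ge1:a_m^T\hat z+b_m=0\},\qquad\mathcal P=\{m\ge1:a_m^T\hat z+b_m>0\}.$$

*Then $\hat x$ is a global solution of (1) if and only if, for every $I\subseteq\mathcal A$, there are scalars $\theta_m\ge0$ such that*

$$a_0+\sum_{m\in\mathcal P\cup I}\beta_ma_m=\sum_{m\in I}\theta_ma_m-\sum_{m\in\mathcal A\setminus I}\theta_ma_m. \tag{15}$$

*Proof* For $I\subseteq\mathcal A$, consider the cone of directions $d$ with $a_m^Td\ge0$ for $m\in I$ and $a_m^Td\le0$ for $m\in\mathcal A\setminus I$. These cones cover the whole space. For small $d$ in such a cone, $G(\hat z+d)-G(\hat z)$ is the inner product of $d$ with the left-hand side of (15). By Farkas' lemma, (15) is solvable for every $I$ exactly when $\hat z$ is a local minimum of $G$; this is the condition of [1, Theorem 4.1]. The result now follows from Theorem 3.2. □

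Other necessary and sufficient conditions for global optimality are known, notably that of Hiriart-Urruty [17] for differences of convex functions. The point of Theorem 4.1 is that the local test for one fixed function serves every candidate $\hat x$. Thus the descent algorithm of [1] can be applied to (14) without change. Each of its steps lowers $G$ to the optimal value of one of finitely many linear programs, all bounded because $G$ is coercive. From any initial point, it therefore stops at a local minimum of $G$. If the $x$-part of that point is feasible, it is a global solution of (1). Otherwise, (1) is infeasible.

This does not make (1) easy. For integer data, (12) shows that (14) can be written down in polynomial time, and the same holds for $E$. Problem (1) includes 0–1 feasibility, through the constraints $0\le x(i)\le1$ and $\min\{x(i),1-x(i)\}\le0$. Hence finding a local minimum of $E$ or $G$ is NP-hard. In particular, this task is NP-hard for coercive HH functions even under the promise that all local minima are global; compare [18] for quadratic programs.

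The difficulty lies in the degeneracy of $\hat z$, where all hinges of the second copy are active. This agrees with the known hardness of testing local minimality of piecewise affine functions and of related problems [19–21].

## 5 Examples

**Example 5.1** Consider

$$\min\ x\quad\text{s.t.}\quad\min\{|x+2|,\ |x|+1,\ |x-2|\}\le0,\qquad-2\le x\le2 .$$

The feasible set is $\{-2,2\}$. For every $\lambda>1$, the local minima of $F_\lambda$ are $-2$, $0$ and $2$. The infeasible point $0$ thus belongs to the limiting set of local minima in [1, Theorem 3.1].

For $\lambda=4$, the stationary points of $F_\lambda$ are $-2,-\frac12,0,\frac12,2$, with values $-2,\frac{11}2,4,\frac{13}2,2$. Also, $\tilde F_4(y,t)\ge3|y|+8|t|$ for $t\le0$. The proofs of Theorems 3.1 and 3.2 therefore already work with $\lambda=4$, $\mu=3$ and $\varepsilon=1$.

The local minima of $E$ are $(-2,1)$ and $(2,1)$. Starting from $(0,1)$, the function decreases along $E(0,t)=3+t$ to the origin, and then along $E(-2t,t)=3-5t$ to the solution.

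The exceptional stationary point in Theorem 3.1 cannot be avoided here. By the mountain pass theorem for locally Lipschitz functions [22], a coercive locally Lipschitz function on a Euclidean space with two strict local minima has a third stationary point.

The only local minimum of $G$ is $(-2,0,0)$. From the nonglobal solution $(2,0,0)$, the function decreases along $G(2(1-t),-2t,t)=2-3t$ to the point $(0,-2,1)$. It then decreases along $G(-2(1-t),-2t,t)=-2+t$ as $t$ returns to $0$. With $\varepsilon=0$, all points $(2(1-t),2t,t)$ with $0<t<1$ would be nonglobal local minima, so the term $\varepsilon t$ cannot be dropped.

**Example 5.2** For integers $K\ge n\ge2$, consider

$$\min\ -x(n)\quad\text{s.t.}\quad x(1)\le0,\qquad x(i+1)-Kx(i)\le0\quad(1\le i<n),$$

together with (2) for $R=1$. The origin is a global solution. In the direction $(1,K,\dots,K^{n-1})$, the slope of $F_\lambda$ at the origin is $\lambda-K^{n-1}$. Since $E$ and $G$ extend $F_\lambda$, neither has a local minimum at the corresponding point unless $\lambda\ge K^{n-1}$. Here $\Delta=O(nK)$, so $\lambda$ needs $\Omega(n\log\Delta)$ bits, matching (12).

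## 6 Conclusions

For CPWL programs with bounded variables, the spurious local minima of the $l_1$ penalty can be removed without any regularity assumption. One additional variable leaves exactly the local solutions, and $n+1$ additional variables leave exactly the global solutions. Both penalty functions are piecewise linear, coercive and of linear size, and their numbers of variables are optimal among the schemes of Definition 3.1. We do not know whether fewer variables suffice for constructions that inspect the expressions, or that choose evaluation points according to earlier values. It would also be useful to identify classes of programs for which the degenerate points of $E$ and $G$ can be escaped efficiently.
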